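# A Simpler Proof of the Completeness of Causal Discovery with Tiered Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the presence of latent confounding, observational data determine a causal graph only up to Markov equivalence, and background knowledge can narrow the possibilities. Andrews, Spirtes, and Cooper showed that the FCI algorithm is sound and complete with tiered background knowledge. Their proof is a reduction to Zhang's completeness theorem, which has long and separate arguments for arrowheads and tails. In this paper, we give a short direct proof that replaces both the reduction and Zhang's theorem. Every undetermined edge mark is realized both as a tail and as an arrowhead by one construction: delete the variables one at a time and orient the marks by the order of deletion. The proof also applies when confounding between tiers is allowed.

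## 1 INTRODUCTION

Maximal ancestral graphs (MAGs) describe the causal relationships among measured variables when some common causes are unmeasured. Several MAGs may imply the same conditional independences, so the fast causal inference (FCI) algorithm reports a partial ancestral graph (PAG), with circles for undetermined edge marks (Spirtes et al., 2000). The output is *sound* if its tails and arrowheads occur in every candidate MAG. It is *complete* if each circle is a tail in one candidate and an arrowhead in another.

Without background knowledge, completeness was proved for arrowheads by Ali et al. (2005) and in full by Zhang (2008). Zhang turns circles into tails by orienting a chordal subgraph. He turns a circle on an edge ∘→ into an arrowhead by a second, much more involved, construction.

### 1.1 Incorporating Background Knowledge

Meek (1995) gave complete rules for background knowledge when there are no latent variables. With latent variables, complete rules are known for special cases (Wang et al., 2022; Venkateswaran and Perković, 2024), but the general problem is NP-hard (Wang and Zhou, 2026).

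Andrews et al. (2020) proved completeness for tiered knowledge. They split the graph by tiers and attach dummy variables that force the known orientations. Supplementary lemmas, numbered up to 12, carry equivalence classes through these operations, and Zhang's theorem is applied to the modified graphs. Their theorem also contains Zhang's theorem without selection bias, since the first of two tiers may be an isolated variable. Any proof must therefore cite or redo that work.

In this paper, we prove the whole statement directly. We use no dummy variables, no decomposition of the equivalence class, and no separate construction for tails. We rely on three classical facts, none of which concerns orientation rules or background knowledge.

### 1.2 Tiered Background Knowledge

**Definition** *tiered background knowledge*: Let **T** = {**T**₁, …, **T**ₙ} partition the variables into tiers. A MAG satisfies *tbk* if, whenever A is in an earlier tier than B, either A is an ancestor of B or they are non-adjacent. Equivalently, every edge between two tiers is directed into the later one.

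For example, take the tiers {I} and {A, B, C}, and the MAG with edges I → A → B → C, I → C, and A → C. FCI leaves two circles, A ∘→ C and B ∘→ C. Given an order of the variables, make a circle a tail if it is at the smaller end of its edge, and an arrowhead otherwise. The order I < A < B < C returns the original MAG. The order I < C < A < B returns an equivalent MAG with A ↔ C ↔ B. We show that such a pair of orders exists for every circle.

### 1.3 Outline

Section 2 fixes notation and states the three facts. Section 3 gives the proof and then treats the tier-by-tier algorithm. Section 4 concludes.

## 2 BACKGROUND

We assume familiarity with m-separation (Richardson and Spirtes, 2002). Graphs are finite and simple, with edges of the forms →, ↔, ∘→, and ∘–∘. An asterisk stands for any mark. Every variable is its own ancestor.

**Definition** *maximal ancestral graph*: A graph without circles is *ancestral* if it has no directed path from A to B together with an edge B ∗→ A. It is a MAG if, in addition, every non-adjacent pair can be m-separated.

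In an ancestral graph:

> **(1)** If A → B ∗→ C or A ∗→ B → C, and A is adjacent to C, then A ∗→ C.

**Definition** *maximally informative PAG*: Let [𝒢] be the set of MAGs *Markov equivalent* to 𝒢, that is, with the same m-separations. Let [𝒢] + *tbk* be the set of those that satisfy *tbk*. The maximally informative (m.i.) PAG for such a set shows each mark on which all members agree and has circles elsewhere.

**Definition** *collider path*: A path is a collider path if each interior variable V is a collider ∗→ V ←∗ on it. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each interior variable is an ancestor of an endpoint.

**Definition** *discriminating path*: A path ⟨Q₀, Q₁, …, Qₖ, V, Y⟩ with k ≥ 1 is discriminating for V if Q₀ is not adjacent to Y, and Q₁, …, Qₖ are colliders on the path and parents of Y.

If V is a collider too, the path can be thinned to a minimal collider path. *The thinned path still ends with V, Y*, because no Qⱼ can come directly before Y.

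**Definition** *potentially directed path*: Write A ⇝ B if A → B or A ∘–∗ B, that is, if there is an edge with no arrowhead at A. A path A ⇝ ⋯ ⇝ B is potentially directed (p.d.).

A path ⟨A, B, C⟩ is *unshielded* if A and C are non-adjacent. A path is *uncovered* if all its consecutive triples are unshielded. A *hole* is a chordless cycle of length at least four, regardless of marks. A vertex is *simplicial* if its neighbors form a clique.

**Fact 1** (Richardson and Spirtes, 2002, Theorem 4.2). An ancestral graph is a MAG if and only if no inducing path joins two non-adjacent variables.

**Fact 2** (Spirtes and Richardson, 1996). Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and on every path that is discriminating for V in both, V is a collider in both or in neither.

**Fact 3** (Dirac, 1961). An undirected graph without holes is complete or has two non-adjacent simplicial vertices. Hence it has a simplicial vertex outside any clique that is not the whole vertex set.

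## 3 METHOD

Our strategy is to run the orientation rules on the whole graph and study the result. Lemma 4 shows that the variables can be deleted so that either end of an edge with a circle goes first. Lemma 6 shows that each such order yields a member of [𝒢] + *tbk*. Section 3.4 checks that working one tier at a time gives a graph of the same kind.

**Assumptions**: As in Andrews et al. (2020), there is no selection bias, 𝒢 is a MAG over **O** that satisfies *tbk*, and the oracle reports m-separation in 𝒢.

### 3.1 Orientation Rules

For each non-adjacent pair, let sepset(X, Y) be a set that m-separates it. The rules are those of Zhang (2008), and they change only circles.

- **R0.** If ⟨A, B, C⟩ is unshielded and B ∉ sepset(A, C), orient A ∗→ B ←∗ C.
- **R1.** If A ∗→ B ∘–∗ C is unshielded, orient B → C.
- **R2.** If A ∗–∘ C, and A → B ∗→ C or A ∗→ B → C, orient A ∗→ C.
- **R3.** If A ∗→ B ←∗ C is unshielded, A ∗–∘ D ∘–∗ C, and D ∗–∘ B, orient D ∗→ B.
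- **R4.** If ⟨Q₀, …, Qₖ, V, Y⟩ is discriminating for V and V ∘–∗ Y, orient V → Y when V ∈ sepset(Q₀, Y), and Qₖ ↔ V ↔ Y otherwise.

The other rules orient A ∘→ C as A → C under the following conditions.

- **R8.** There is a path A → B → C.
- **R9.** There is an uncovered p.d. path ⟨A, B, …, C⟩ with B and C distinct and non-adjacent.
- **R10.** There are uncovered p.d. paths from A to two parents of C, and their second variables are distinct and non-adjacent.

**Definition** *closure*: Take the adjacencies of 𝒢. Direct each edge between tiers into the later tier, and make the other edges ∘–∘. Apply R0 wherever possible, and then the other rules in any order until none applies. The result is a closure.

We fix a closure 𝒫. Marks refer to 𝒫 unless another graph is named. Finding that a rule applies to 𝒫 is a contradiction.

### 3.2 Proof Concepts

The first definition adapts one of Dor and Tarsi (1992) for partially directed graphs. Deleting variables one at a time has also been used to learn MAGs (Akbari et al., 2021).

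**Definition** *potential sink*: A variable V ∈ **S** is a potential sink of **S** ⊆ **O** if V has no child in **S** and {W ∈ **S** : V ∘–∗ W} is a clique.

**Definition** *elimination order*: A total order < on **O** is an elimination order if each V is a potential sink of {W : W ≤ V}.

**Definition** Ext(𝒫, <): This graph is obtained from 𝒫 by replacing the circle at V on each edge V ∘–∗ W with a tail if V < W, and with an arrowhead if W < V.

### 3.3 Theoretical Results

We begin with the usual soundness argument.

**Lemma 1.** Every ℳ ∈ [𝒢] + *tbk* has all the tails and arrowheads of 𝒫, and its unshielded colliders are colliders in 𝒫.

*Proof.* Let ⟨Q₀, …, Qₖ, V, Y⟩ be an unshielded triple (k = 0) or a discriminating path in ℳ, and let **Z** = sepset(Q₀, Y). Since **Z** blocks ⟨Q₀, …, Qⱼ, Y⟩, we obtain Qⱼ ∈ **Z** for j = 1, …, k in turn. Since **Z** blocks the whole path, V is a collider exactly when V ∉ **Z**. So R0 marks exactly the unshielded colliders of ℳ.

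Now induct on the later steps. R1 is sound because its triple is a non-collider. R4 is sound because a non-collider V is a parent of Y or of Qₖ, and so is an ancestor of Y. R2 and R8 are sound because ℳ is ancestral. In R3, D is a parent of A or C in ℳ, and (1) applies.

For R9 and R10, suppose A ↔ C in ℳ. In R9, the triple ⟨C, A, B⟩ is an unshielded non-collider. In R10, so is the triple that A forms with the two second variables. Thus one of the given paths begins with a tail at A in ℳ. Its interior variables are also unshielded non-colliders, so it is directed. Then A is an ancestor of C, a contradiction. □

By Lemma 1 and R2, statement (1) holds in 𝒫 as well. We also use the following observation about 𝒫.

> **(2)** Let ⟨Q₀, …, Qₖ⟩ be a collider path with k ≥ 1 and Q₀ ∗→ Q₁. Suppose C is off the path, C is not adjacent to Q₀, and Qⱼ ⇝ C for all j ≥ 1. Then Qⱼ → C for all j ≥ 1.

Indeed, at the first j with Qⱼ ∘–∗ C, either R1 (j = 1) or R4 (j > 1) would apply.

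**Lemma 2.** If A ∗→ B ⇝ C and A is adjacent to C, then A ∗→ C. In particular, by R1, A ∗→ B ∘–∗ C always implies A ∗→ C.

Without background knowledge, this property and its proof by cases on the rules go back to Meek (1995), Ali et al. (2005), and Zhang (2008). The first case below is the only place where the completeness argument uses the form of the knowledge.

*Proof.* Take a counterexample in which the arrowhead of A ∗→ B was placed as early as possible. "By induction" will refer to the lemma for an earlier arrowhead. By (1), B ∘–∗ C. Every D with D ∗→ B is therefore adjacent to C by R1, and is not a child of C by (1). Hence A ∗–∘ C. Consider what placed the arrowhead.

*The knowledge.* B is in a later tier than A. Since B ∘–∗ C, the tier of C is no earlier than that of B. So A ∗→ C from the start.

*R0.* There is an unshielded collider A ∗→ B ←∗ D. If D ∗→ C, then R1 applies to D ∗→ C ∘–∗ A. Otherwise D ∗–∘ C, and R3 applies to C ∗–∘ B.

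*R1.* There is an unshielded triple D ∗→ A → B. By (1), neither C ∗→ A nor B ∗→ C, so A ∘–∘ C ∘–∘ B. By induction D ∗→ C, and R1 applies to D ∗→ C ∘–∘ B.

*R2.* Either A → D ∗→ B or A ∗→ D → B. By induction D ∗→ C. In the first case, (1) gives A ∗→ C. In the second, (1) excludes C ∗→ D, so A ∗→ D ⇝ C, and A ∗→ C by induction.

*R3.* Here D ∗→ B ←∗ E, and ⟨D, A, E⟩ is an unshielded non-collider of 𝒢. By induction D ∗→ C ←∗ E, so by (1) A is a parent of neither D nor E. By R1, both marks at A in the triple are then circles. So R3 applies to A ∗–∘ C.

*R4.* Let the path be ⟨Q₀, …, Qₖ, V, Y⟩. Regard any new arrowheads as placed in the order V ∗→ Y, Y ∗→ V, Qₖ ∗→ V. The first and third are instances of R2, through V ∗→ Qₖ → Y and Qₖ → Y ∗→ V. So we may assume A = Y, B = V, and Qₖ ↔ V.

Since Y ∗–∘ C, the variable C is off the path. We cannot have C ∗→ Qⱼ with j ≥ 1, since R4 would apply to ⟨Q₀, …, Qⱼ, C, Y⟩. If some Qₗ were not adjacent to C, then for the last such l, (2) applied to ⟨Qₗ, …, Qₖ, V⟩ would give V → C. So all of Q₀, …, Qₖ are adjacent to C. Now Q₀ ∗→ Q₁ ⇝ C gives Q₀ ∗→ C by induction, and R1 applies to Q₀ ∗→ C ∘–∗ Y.

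The other rules place no arrowheads. □

The next three consequences also have counterparts in Zhang (2008).

**Lemma 3.** The following hold in 𝒫.

(i) A shortest p.d. path from A to B that begins with a directed edge is directed.

(ii) If there is a p.d. path from A to B, there is no edge B ∗→ A.

(iii) Every hole has a collider. If a hole consists of an edge A ⇝ C and a p.d. path from A to C, then A → C.

*Proof.* (i) Otherwise the path contains X → Y ∘–∗ Z. By R1, X and Z are adjacent, and by (1), X ⇝ Z. This is a shortcut.

(ii) Take a counterexample with a shortest path. If it begins with A ∘–∗ D, then B ∗→ D by Lemma 2, giving a shorter counterexample. Otherwise it is directed by (i), and 𝒢 is not ancestral.

(iii) Since 𝒢 has no directed cycle, the hole has a collider in 𝒢. It is unshielded, so it is a collider in 𝒫. In the second statement, this collider can only be C. Thus A ∗→ C, and A → C by R9. □

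**Lemma 4.** Every nonempty **S** ⊆ **O** has a potential sink. If K is the only one, then every neighbor of K in **S** is a parent of K.

This lemma is the main step. It serves for tails and arrowheads alike.

*Proof.* We work inside **S**. A variable with no child in 𝒢 is a potential sink, by Lemma 1. This proves the first claim. If K is the only potential sink, it also shows that every variable is an ancestor of K in 𝒢. So **S** ∖ {K} splits into three sets:

- **Pa**, the parents of K in 𝒫;
- **U**, the variables J with J ∘–∗ K;
- **N**, the variables not adjacent to K.

Suppose **U** is nonempty. We will find a second potential sink. If J ∈ **U** has a p.d. path to a member of **Pa**, then J ∘→ K by Lemma 3(ii), as R8 and R10 require. We first show:

> **(3)** If J ⇝ ⋯ ⇝ X ⇝ B is a path with J ∈ **U**, B ∈ **Pa**, and nonempty interior in **N**, then J ⇝ B and X ∘–∘ B.

A shortest p.d. path from J to B with interior in **N** is chordless by Lemma 3(ii). If its interior were nonempty, it would form a hole with K, and Lemma 3(iii) would give J → K. So J ⇝ B. Now suppose X ∗→ B. If J ∗→ B, then R4 applies to ⟨X, B, J, K⟩. If J ∘–∘ B, then X ∗→ J by Lemma 2, and R1 applies to ⟨X, J, K⟩. This proves (3).

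View ⇝ as a directed graph on **U** ∪ **N**. Choose a strongly connected component **C** that is reachable from **U** and has no outgoing arc. Let **B** consist of the variables B ∈ **S** ∖ **C** such that X ⇝ B for some X ∈ **C**. Then **B** ⊆ **Pa** ∪ {K}.

By Lemma 3(ii), no edge within **C** ∪ **B** has an arrowhead at a member of **C**. Also, each member of **C** ∩ **N** is reached from some J ∈ **U** by a p.d. path that stays in **N** after J.

*Step 1: No X ∈ **C** has a child.* A child would lie in **Pa**. If X ∈ **U**, then R8 applies. If X ∈ **N**, then (3) is violated.

*Step 2: No path ⟨B, X₁, …, Xₘ, B′⟩, with m ≥ 1, endpoints in **B**, and interior in **C**, is chordless or forms a hole with an edge between B and B′.* (These paths resemble the unbridged paths in Wang and Zhou, 2026, Definition 1.)

Suppose there is such a path. If an endpoint is K, say B′ = K, then B → K closes a hole. Lemma 3(iii) gives Xₘ → K, contrary to Step 1. So B, B′ ∈ **Pa**. If some Xⱼ is in **U**, then R10 applies to Xⱼ ∘→ K along the two halves of the path.

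So every Xⱼ is in **N**, and a single J ∈ **U** reaches all of them through **N**. By (3), J ⇝ B, J ⇝ B′, X₁ ∘–∘ B, and Xₘ ∘–∘ B′. Since R10 does not apply to J ∘→ K, the variables B and B′ are adjacent. We have a hole without a collider, contrary to Lemma 3(iii).

*Step 3: **C** contains a potential sink.* The set **B** is a clique, since a shortest path through **C** between two non-adjacent members would violate Step 2. By Step 2 again, a hole in **C** ∪ **B** has at most one member of **B**. By Lemma 3(iii), it has exactly one, and that member is a child of its neighbors on the hole. This contradicts Step 1, so **C** ∪ **B** has no hole.

By Fact 3, some X ∈ **C** is simplicial in **C** ∪ **B**. It has no child, and every W with X ∘–∗ W lies in **C** ∪ **B**. So X is a potential sink other than K. □

For the next two lemmas, let < be an elimination order and let ℋ = Ext(𝒫, <). Minimal collider paths are due to Zhao et al. (2005); see Venkateswaran and Perković (2024) for their relation to the orientation rules.

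**Lemma 5.** ℋ is ancestral. If ℳ is 𝒢 or ℋ, then every minimal collider path of ℳ is a collider path in 𝒫.

*Proof.* Every directed edge of ℋ increases in the order, so ℋ has no directed cycle. Suppose it has a directed path from A to B and an edge A ↔ B. Then A < B, so the arrowhead at A was already in 𝒫. This contradicts Lemma 3(ii), so ℋ is ancestral.

Unshielded colliders of ℳ are colliders in 𝒫. For 𝒢 this is Lemma 1. For ℋ, a single new arrowhead is excluded by R1, and two new arrowheads are excluded by the definition of a potential sink.

Now induct on the length of a minimal collider path π = ⟨V₀, …, Vₘ⟩ of ℳ. Call an interior variable *bad* if it is not a collider on π in 𝒫, and let Vᵢ be bad. Then Vᵢ₋₁ and Vᵢ₊₁ are adjacent. By minimality, their edge in ℳ has a tail at an interior variable of π. Reversing π if necessary, assume Vᵢ₋₁ → Vᵢ₊₁ in ℳ and i ≥ 2. Lemma 2 excludes Vᵢ₊₁ ∗→ Vᵢ ∘–∗ Vᵢ₋₁, so Vᵢ ∘–∗ Vᵢ₊₁ in 𝒫.

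Take the least l ≥ 0 such that Vₗ₊₁, …, Vᵢ₋₁ are all parents of Vᵢ₊₁ in ℳ. An edge between Vₗ and Vᵢ₊₁ in ℳ would be into Vᵢ₊₁ by (1), and would be bi-directed unless l = 0. Minimality excludes it. So ⟨Vₗ, …, Vᵢ₊₁⟩ is discriminating for Vᵢ in ℳ. If it were shorter than π, thinning it and applying induction would give Vᵢ₊₁ ∗→ Vᵢ in 𝒫. So it is all of π.

Thus m ≥ 3, and only V₁ and Vₘ₋₁ can be bad. If Vₘ₋₁ is bad, then Vₘ₋₁ ∘–∗ Vₘ in 𝒫, and V₁, …, Vₘ₋₂ are parents of Vₘ in ℳ. The symmetric statement holds for V₁.

If just one is bad, say Vₘ₋₁, then (2) gives Vₘ₋₁ → Vₘ in 𝒫, a contradiction. If both are bad, then π is an inducing path between non-adjacent variables, which is impossible in 𝒢. In ℋ, the two new arrowheads and the edges V₁ → Vₘ and Vₘ₋₁ → V₀ give

V₀ < V₁ < Vₘ < Vₘ₋₁ < V₀,

which is also impossible. □

**Lemma 6.** ℋ ∈ [𝒢] + *tbk*.

*Proof.* ℋ keeps the initial marks, so it satisfies the knowledge.

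*Maximality.* Suppose ℋ has an inducing path between non-adjacent X and Y. Let d(V) be the length of a shortest p.d. path in 𝒫 from V to {X, Y}. Thinning the inducing path and applying Lemma 5 gives a collider path of 𝒫 from X to Y on which d is finite. Choose such a path π with the least sum of d.

By Fact 1, π is not inducing in 𝒢. So some interior variable Q has no directed path to {X, Y} in 𝒫. By Lemma 3(i), there is an edge Q ∘–∗ C with d(C) < d(Q).

Write the part of π from X to Q as ⟨Q₀, …, Qₖ⟩. We claim that, unless C = X, there is a collider path from X into C whose other variables are among Q₀, …, Qₖ₋₁. This is clear if C is some Qⱼ. Otherwise, take the least l ≥ 0 such that Qⱼ ⇝ C for all j > l. By (2), Qₗ is adjacent to C, so Qₗ ∗→ C by Lemma 2. By the choice of l, this edge is bi-directed unless l = 0. So ⟨Q₀, …, Qₗ, C⟩ proves the claim.

The same holds from Y. Join the two paths at C, or use just one of them if C ∈ {X, Y}. The resulting collider path omits Q and adds at most C, so its sum is smaller. This contradiction and Fact 1 show that ℋ is a MAG.

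*Equivalence.* 𝒢 and ℋ have the same adjacencies and, by Lemma 5, the same unshielded colliders. Let ⟨Q₀, …, Qₖ, V, Y⟩ be discriminating for V in both, with V a collider in one. Thinning it and applying Lemma 5 gives Y ∗→ V in 𝒫. Both graphs then contain Qₖ → Y ∗→ V, so by (1) V is a collider in both. Fact 2 applies. □

**Theorem 1** (Andrews et al., 2020). If the MAG 𝒢 satisfies *tbk*, then FCI with *tbk*, given an m-separation oracle for 𝒢, returns the m.i. PAG for [𝒢] + *tbk*.

*Proof.* By Lemma 7 below, the output is a closure 𝒫. It is sound by Lemma 1.

Let V ∘–∗ W be an edge of 𝒫, so that neither variable is a parent of the other. Starting from **O**, repeatedly delete a potential sink of the remaining set, never choosing W while V remains. Lemma 4 makes this possible. Reversing the order of deletion gives an elimination order with W < V. Exchanging the roles of V and W gives one with V < W.

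By Lemma 6, both orders yield members of [𝒢] + *tbk*. The circle at V is an arrowhead in the first and a tail in the second. □

Bang and Didelez (2025) study weaker tiered knowledge that permits bi-directed edges between tiers. They prove soundness and leave open whether further rules are needed. The proof above shows that none are.

**Corollary 1.** Suppose only that each edge of 𝒢 between two tiers has an arrowhead at its later end. Form a closure with these edges initialized as ∘→ instead of →. The result is the m.i. PAG for the members of [𝒢] with this property.

*Proof.* The argument that a closure is the m.i. PAG used two properties of the knowledge. One is that the candidate MAGs are exactly the members of [𝒢] with the initial marks. The other is the first case of Lemma 2. Both hold unchanged. □

### 3.4 FCI with Tiered Background Knowledge

It remains to connect closures with Algorithms 1 and 2 of Andrews et al. (2020).

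**Definition** *possible d-separating set*: pds(X, Y) consists of the variables outside {X, Y} that are joined to X by a path on which each consecutive triple is a collider or is shielded.

**Algorithm.** For i = n, …, 1, let **A** = **T**₁ ∪ ⋯ ∪ **T**ᵢ₋₁ and **B** = **T**ᵢ, and build a graph on **A** ∪ **B** as follows.

1. Add A → B for all A ∈ **A** and B ∈ **B**. Join all pairs in **B** by ∘–∘.
2. For adjacent X and Y, test subsets of the other neighbors of X in increasing size. If one separates X and Y, delete their edge and record the set as their sepset.
3. Apply R0 and compute the pds sets. For each ordered adjacent pair (X, Y), test the subsets of pds(X, Y), deleting and recording in the same way.
4. Reset the edges within **B** to ∘–∘. Apply R0, and then the other rules until none applies.

Return the union of the n graphs.

**Lemma 7.** The output of the algorithm is a closure.

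*Proof.* The argument for adjacencies is that of Spirtes et al. (2000). No edge of 𝒢 is deleted. Let X ∈ **B** and Y ∈ **A** ∪ **B** be non-adjacent in 𝒢. Let **An** ⊆ **A** ∪ **B** be the set of ancestors of X or Y in 𝒢. Let **D** consist of the variables other than X that are joined to X by a collider path of 𝒢 inside **An**. By Fact 1, Y ∉ **D**.

A path that m-connects X and Y given **D** lies in **An**, since each of its variables is an ancestor of an endpoint or of a collider. It is not a collider path, and its first non-collider belongs to **D** and blocks it. So **D** m-separates X and Y.

Tiers never decrease along an edge V ∗→ W. Hence the collider paths defining **D** stay in **B**, except possibly at their last variable, and their edges are present after step 2. Each triple on them is then shielded or is marked by R0, since a separating set cannot contain the middle of a collider triple. Thus **D** ⊆ pds(X, Y), and the edge between X and Y is gone after step 3. The union therefore has the adjacencies of 𝒢.

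Now compare step 4 with forming a closure on the whole graph. In both, circles occur only within tiers, and tiers never decrease along V ∗→ W or V ⇝ W. Consider a rule application that changes a circle on an edge within **T**ᵢ. One of its variables may be in an earlier tier: an endpoint of the triple in R0, A in R1, or Q₀ in R4. Every other variable is in **T**ᵢ. This is because it is joined to that edge by an edge with a circle, or lies on a walk of ∗→ and ⇝ steps that starts and ends in **T**ᵢ.

Such an application examines only pairs in **A** ∪ **B** that meet **B**. It is therefore available in the whole graph exactly when it is available in the graph for tier i, and applications in different tiers do not interact. Performing the R0 applications of step 4 for all tiers, followed by the remaining applications, thus forms a closure equal to the output. □

## 4 CONCLUSIONS

In this paper, we proved that FCI is sound and complete with tiered background knowledge without assuming any earlier completeness theorem. Either end of an edge with a circle can be eliminated first, and every elimination order gives an equivalent MAG that satisfies the knowledge.

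With a single tier, the argument proves Zhang's theorem in the absence of selection bias. It also gives completeness when tiers may be confounded with one another. Like the original theorem, it does not address selection bias.
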